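\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\nlo}{\underline{\nu}}
\newcommand{\nhi}{\overline{\nu}}

\title{A short convergence proof for the greedy double-block\\
nonlinear Bregman-Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the linear convergence theorem of Bao, Li, Xing and
Li for the greedy double-block nonlinear Bregman-Kaczmarz method. The stepsize
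and the column projector are treated as one random diagonal matrix, whose mean
lies between two multiples of the identity. This replaces the sign analysis of
column blocks and gives the same stepsize range with twice the rate constant.
The two Jacobian constants in the theorem are understood as the original proof
uses them. Two examples show that the theorem is false if their printed
definition is taken literally.
\end{abstract}

\noindent\textbf{Keywords:} nonlinear equations, Bregman-Kaczmarz method,
column sampling, linear convergence

\section{Introduction}\label{sec1}

A structured solution of a nonlinear system is often sought through the problem
\[
\min_{x\in\mathcal D}\varphi(x)\quad\text{s.t.}\quad F(x)=0,
\]
where $F:\mathcal D\subseteq\R^n\to\R^m$ and $\varphi$ is convex. Bregman
iterations for linear $F$ were studied in \cite{Yin,Lorenz}. Gower, Lorenz and
Winkler \cite{Gower24} introduced a Bregman-Kaczmarz method for nonlinear $F$,
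and Xiao, Gao and Yin \cite{Xiao} gave a version with greedy row blocks and an
adaptive stepsize. A column-block method was analyzed in \cite{BaoCol}. Bao,
Li, Xing and Li \cite{Bao} combined both kinds of blocks in the greedy
double-block nonlinear Bregman-Kaczmarz (GDBNK) method. Their main result,
\cite[Theorem~1]{Bao}, is a linear convergence rate in expectation.

The difficulty is that the stepsize depends on the sampled columns, and a
sampled direction may point away from the solution. The proof in \cite{Bao},
which is the only one we know, handles this as in \cite{BaoCol}. It separates
the $\binom n\tau$ column sets of size $\tau$ by the sign of their
contribution, estimates the two classes differently, and recombines them by a
binomial identity. It then bounds the remainder by the Cauchy--Schwarz
inequality, first within blocks and then across blocks.

We take the expectation before forming any inner product. The stepsize then
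multiplies a positive semidefinite matrix instead of a number of unknown sign,
so its upper and lower bounds can be inserted directly. No classification or
counting of blocks is needed. Related ideas are the analysis of randomized
iterations through a mean projection matrix \cite{GR} and the use of two-sided
bounds on stochastic Polyak stepsizes \cite{Loizou}. Our two lemmas are
standard and are also used in \cite{Bao}; we include their proofs.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Id$ for the
identity matrix, and $\preceq$ for the semidefinite order. The subvector $F_I$
and the Jacobian submatrices $\nabla F_{I,:}$ and $\nabla F_{I,J}$ have rows
$I$ and, in the last case, columns $J$. The diagonal matrix $P_J$ has ones at
the positions in $J$ and zeros elsewhere. We fix $\xh\in\mathcal D$ with
$F(\xh)=0$, and $\E_k$ is the expectation conditioned on the first $k$ steps.

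Section~\ref{sec2} states the method and the hypotheses, and
Section~\ref{sec3} proves the theorem. Section~\ref{sec4} examines the
hypotheses on explicit examples, and Section~\ref{sec5} concludes.

\section{Greedy double-block nonlinear Bregman-Kaczmarz method}\label{sec2}

For $x^*\in\partial\varphi(x)$, the Bregman distance is
$D_\varphi^{x^*}(x,y)=\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle$.

\begin{definition}
The map $F$ satisfies the \emph{tangential cone condition} with constant
$\eta\in(0,1)$ if, for all $x,y\in\mathcal D$ and all row sets $I$,
\begin{equation}\label{tcc}
\|F_I(x)-F_I(y)-\nabla F_{I,:}(x)(x-y)\|\le\eta\,\|F_I(x)-F_I(y)\|.
\end{equation}
\end{definition}

By summing squares, this is equivalent to the componentwise condition used in
\cite{Xiao,Bao}.

\begin{assumption}\label{asm1}
\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $F$ is continuously differentiable and satisfies \eqref{tcc}.
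\item $\nabla F(\xh)$ has full column rank, with least singular value
$\sigma>0$.
\item $\varphi:\R^n\to\R$ is $\gamma$-strongly convex and $M$-smooth, so that
\begin{equation}\label{breg}
\tfrac\gamma2\|x-y\|^2\le D_\varphi^{x^*}(x,y)\le\tfrac M2\|x-y\|^2 .
\end{equation}
\end{enumerate}
\end{assumption}

Fix the greedy parameter $\theta\in(0,1]$ and put
\[
K=\frac{(1+\eta)\sqrt m}{\sqrt\theta\,\sigma}.
\]

\begin{lemma}\label{lem1}
Let Assumption~\ref{asm1} hold, let $x\in\mathcal D$, and let $I$ contain an
index maximizing $|F_i(x)|$. Then $e=x-\xh$, $r=F_I(x)$ and
$g=\nabla F_{I,:}(x)^Tr$ satisfy
\[
\langle g,e\rangle\ge(1-\eta)\|r\|^2,\qquad \|e\|\le K\|r\|.
\]
\end{lemma}

\begin{proof}
By \eqref{tcc} for the pair $(x,\xh)$,
\[
\langle g,e\rangle=\|r\|^2-\langle r,\,r-\nabla F_{I,:}(x)e\rangle
\ge(1-\eta)\|r\|^2.
\]
By \eqref{tcc} for the pair $(\xh,x)$ and all rows,
\[
\sigma\|e\|\le\|\nabla F(\xh)e\|\le(1+\eta)\|F(x)\|
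\le(1+\eta)\sqrt m\,\|r\|\le\sigma K\|r\|.\qedhere
\]
\end{proof}

\begin{lemma}[{cf.\ \cite[Lemma 3.4]{Xiao}}]\label{lem2}
Let Assumption~\ref{asm1} hold. If $x^*\in\partial\varphi(x)$ and
$x^*-s\in\partial\varphi(y)$, then
\[
D_\varphi^{x^*-s}(y,\xh)\le
D_\varphi^{x^*}(x,\xh)-\langle s,x-\xh\rangle+\tfrac1{2\gamma}\|s\|^2 .
\]
\end{lemma}

\begin{proof}
By definition, the left side minus the first two terms on the right equals
$\langle s,x-y\rangle-D_\varphi^{x^*}(x,y)$. By \eqref{breg}, this is at most
$\|s\|\|x-y\|-\frac\gamma2\|x-y\|^2\le\frac1{2\gamma}\|s\|^2$.
\end{proof}

Algorithm~\ref{alg} is the method of \cite{Bao}, written with projectors. Here
$\varphi^*$ is the convex conjugate, so $x_k^*\in\partial\varphi(x_k)$ for
every $k$.

\begin{algorithm}[htbp]
\caption{The GDBNK method \cite{Bao}}\label{alg}
\begin{algorithmic}[1]
\Require $x_0^*\in\R^n$, $x_0=\nabla\varphi^*(x_0^*)$, $\delta>0$,
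$\theta\in(0,1]$, block size $1<\tau<n$, number of steps $l$
\For{$k=0,\dots,l-1$}
\State $I_k=\{i:\ |F_i(x_k)|^2\ge\theta\max_j|F_j(x_k)|^2\}$
\State $r_k=F_{I_k}(x_k)$, \ $g_k=\nabla F_{I_k,:}(x_k)^Tr_k$
\State Draw $J_k$ uniformly among the $\tau$-element subsets of $\{1,\dots,n\}$
\State $w_k=\|r_k\|^2/\|P_{J_k}g_k\|^2$ \ (with $w_k=0$ if $r_k=0$)
\State $x_{k+1}^*=x_k^*-\gamma\delta\,w_kP_{J_k}g_k$, \
$x_{k+1}=\nabla\varphi^*(x_{k+1}^*)$
\EndFor
\end{algorithmic}
\end{algorithm}

Each index belongs to $J_k$ with probability $p=\tau/n$. This gives the
familiar identity (see \cite{RT})
\begin{equation}\label{mean}
\E_k[P_{J_k}]=p\,\Id .
\end{equation}
It remains to specify the two constants in the rate.

\begin{assumption}\label{asm2}
The iterates lie in $\mathcal D$, and $0<\nlo\le\nhi$ are constants such that,
at every step,
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item $\nlo\|r_k\|\le\|P_Jg_k\|\le\nhi\|r_k\|$ whenever $|J|=\tau$;
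\item $\|g_k\|\le2\nhi\|r_k\|$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem1}
Assumption~\ref{asm2} asks for less than the proof in \cite{Bao} uses. That
proof takes $x_k\in\mathcal D$ throughout, uses (a) in its inequalities (15)
and (23), and uses the stronger bound $\|g_k\|\le\nhi\|r_k\|$ in the last step
of its inequality (19).

In \cite[Lemma~2]{Bao}, $\nlo$ and $\nhi$ are defined as the extreme nonzero
singular values of the blocks $\nabla F_{I_k,J_k}(x)$, $x\in\mathcal D$. This
gives (a) when the blocks have full row rank. It gives (b) when the supremum
includes the full column set, or when $\tau\ge n/4$ (Remark~\ref{rem2}).
Without these provisos the printed statement is false:
Examples~\ref{ex2} and~\ref{ex3} show that neither (a) nor (b) can be left
out.
\end{remark}

\section{Convergence analysis}\label{sec3}

The conditions \eqref{cond} and the constant \eqref{rate} below are exactly
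(6), (7) and (9) of \cite[Theorem~1]{Bao}. The estimate \eqref{concl} contains
both of its conclusions, (8) and (10).

\begin{theorem}\label{thm}
Let Algorithm~\ref{alg} be run under Assumptions~\ref{asm1} and~\ref{asm2},
and suppose that
\begin{equation}\label{cond}
\beta:=\frac{1-\eta}{\nhi^2}
-\Bigl(\frac1{\nlo^2}-\frac1{\nhi^2}\Bigr)\nhi K>0,
\qquad 0<\delta<2\nlo^2\,\frac\tau n\,\beta .
\end{equation}
Then
\begin{equation}\label{rate}
c:=\frac{\gamma\delta}{MK^2}
\Bigl(\frac\tau n\,\beta-\frac{\delta}{2\nlo^2}\Bigr)>0,
\end{equation}
and the distances $D_k=D_\varphi^{x_k^*}(x_k,\xh)$ satisfy, for every $k$,
\begin{equation}\label{concl}
\tfrac\gamma2\,\E\|x_k-\xh\|^2\le\E[D_k]\le(1-2c)^kD_0\le(1-c)^kD_0 .
\end{equation}
\end{theorem}

\begin{proof}
Positivity of $c$ is immediate from \eqref{cond}. We show that
$\E_k[D_{k+1}]\le(1-2c)D_k$. Write $e=x_k-\xh$, $r=r_k$, $g=g_k$,
$a=\nhi^{-2}$ and $b=\nlo^{-2}$. If $r=0$, then $e=0$ by Lemma~\ref{lem1}, and
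$D_{k+1}=D_k=0$. So let $r\ne0$.

Assumption~\ref{asm2}(a) gives $a\le w_k\le b$, and hence
$aP_{J_k}\preceq w_kP_{J_k}\preceq bP_{J_k}$. Taking the mean and using
\eqref{mean}, we obtain
\begin{equation}\label{key}
a\,\Id\preceq W\preceq b\,\Id,\qquad\text{where }W=p^{-1}\,\E_k[w_kP_{J_k}].
\end{equation}
Thus $\|W-\frac{a+b}2\Id\|\le\frac{b-a}2$. By Lemma~\ref{lem1} and
Assumption~\ref{asm2}(b),
\begin{equation}\label{drift}
\langle Wg,e\rangle
\ge\tfrac{a+b}2\langle g,e\rangle-\tfrac{b-a}2\|g\|\|e\|
\ge\bigl[a(1-\eta)-(b-a)\nhi K\bigr]\|r\|^2=\beta\|r\|^2 .
\end{equation}

The step $s=\gamma\delta w_kP_{J_k}g$ has mean $\gamma\delta pWg$, and
$\|s\|^2=\gamma^2\delta^2w_k\|r\|^2\le\gamma^2\delta^2b\|r\|^2$.
Lemma~\ref{lem2} and \eqref{drift} therefore give
\[
\E_k[D_{k+1}]
\le D_k-\gamma\delta\bigl(p\beta-\tfrac{\delta b}2\bigr)\|r\|^2
=D_k-cMK^2\|r\|^2\le(1-2c)D_k ,
\]
since $MK^2\|r\|^2\ge M\|e\|^2\ge2D_k$ by Lemma~\ref{lem1} and \eqref{breg}.

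If $D_0=0$, all terms in \eqref{concl} vanish. Otherwise the case $k=0$ shows
that $1-2c\ge0$, and \eqref{concl} follows by induction and \eqref{breg}.
\end{proof}

\begin{remark}\label{rem2}
By \eqref{mean} and (a),
$p\|g_k\|^2=\E_k\|P_{J_k}g_k\|^2\le\nhi^2\|r_k\|^2$. Hence (b) follows from
(a) when $\tau\ge n/4$. For arbitrary $\tau$, inserting this bound in
\eqref{drift} proves the theorem without (b), with the subtracted term in
$\beta$ multiplied by $\frac12\sqrt{n/\tau}$. Also, the proof of
Lemma~\ref{lem1} shows that $\sqrt\theta$ may be deleted from $K$.
\end{remark}

\section{Numerical examples}\label{sec4}

The examples below concern Assumption~\ref{asm2} and play no part in the proof.
In each of them $\varphi(x)=\frac12\|x\|^2$, $\gamma=M=1$, $\xh=0$, and $F$ is
linear and invertible, so that \eqref{tcc} holds with $\eta=0.01$. Let $\one$
be the all-ones vector and let $H_4=\one\one^T-2\,\Id\in\R^{4\times4}$. This
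matrix has entries $\pm1$, orthogonal rows, and row sums $2$.

\begin{example}[The hypotheses can be met]\label{ex1}
Take $F(x)=H_4x$ on $\R^4$, $\tau=2$, $\theta=1$ and $0<\delta<0.99$. A step
with a given single row and given columns is a linear map of determinant
$1-\delta\ne0$. So, for $x_0$ outside a countable union of hyperplanes, no two
residuals ever tie in absolute value and every $I_k$ is a singleton. Then
$\|P_Jg_k\|=\sqrt2\|r_k\|$ and $\|g_k\|=2\|r_k\|$, and Theorem~\ref{thm}
applies with $\nlo=\nhi=\sqrt2$.
\end{example}

In the next two examples $l=1$, $\mathcal D$ is a large closed ball, and
$\nlo,\nhi$ are the extreme nonzero singular values of the blocks that can be
sampled. Condition \eqref{cond} holds, so the literal statement of
\cite[Theorem~1]{Bao} would give $\E\|x_1\|^2<\|x_0\|^2$.

\begin{example}[Only (a) fails]\label{ex2}
Take $F(x)=x$ with $n=3$, $\tau=2$, $\theta=0.01$ and $x_0=(10,1,1)^T$. All
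nonzero singular values of submatrices of $\Id$ equal $1$. Thus
$\nlo=\nhi=1$, $\beta=0.99$, and $\delta=1$ satisfies \eqref{cond}. We have
$I_0=\{1,2,3\}$. With probability $1/3$ the column set is $\{2,3\}$, and then
$w_0=51$ and $x_1=(10,-50,-50)^T$. Hence
$\E\|x_1\|^2\ge1700>102=\|x_0\|^2$.
\end{example}

\begin{example}[Only (b) fails]\label{ex3}
Let $m=n=256$ and let $H$ be the fourth Kronecker power of $H_4$. Then
$HH^T=256\,\Id$ and $H\one=16\,\one$, so the first row $h^T$ of $H$ has $136$
entries $1$ and $120$ entries $-1$. Let $\Lambda$ be diagonal, with
$\lambda_j=\sqrt{3/2}$ if $h_j=1$ and $\lambda_j=1$ otherwise. Take
\[
F(x)=H\Lambda x,\qquad\tau=2,\qquad\theta=1,\qquad
x_0=\Lambda^{-1}(\one+0.01h).
\]
Then $F(x_0)=(18.56,16,\dots,16)^T$, so $I_0=\{1\}$ and $r_0>0$. The
$1\times2$ blocks give $\nlo=\sqrt2$ and $\nhi=\sqrt3$. Since $\sigma=16$, we
have $K=1.01$ and $\beta=0.33-1.01\sqrt3/6>0$, so \eqref{cond} holds for small
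$\delta$. However,
\begin{align*}
\frac1{r_0}\binom{256}2\,\E\langle w_0P_{J_0}g_0,x_0\rangle
&=\sum_{i<j}\frac{h_i+h_j+0.02}{\lambda_i^2+\lambda_j^2}\\
&\le\frac23\binom{136}2-\binom{120}2+0.01\binom{256}2=-693.6 .
\end{align*}
Expanding $\|x_0-\delta w_0P_{J_0}g_0\|^2$ now gives $\E\|x_1\|^2>\|x_0\|^2$
for every $\delta>0$.
\end{example}

\section{Conclusions}\label{sec5}

The linear rate of the GDBNK method follows from two standard lemmas and the
matrix inequality \eqref{key}. The two lines \eqref{key} and \eqref{drift}
replace the blockwise computations (12)--(16), (19) and (22) of \cite{Bao}.
The argument uses the distribution of $J_k$ only through \eqref{mean}. It
therefore applies unchanged to any sampling of $\tau$-element sets in which all
columns are equally likely, such as the uniform choice of a block from a fixed
partition into blocks of size $\tau$.

\begin{thebibliography}{9}

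\bibitem{Yin}
W.~Yin, S.~Osher, D.~Goldfarb, J.~Darbon.
Bregman iterative algorithms for $\ell_1$-minimization with applications to
compressed sensing.
\emph{SIAM J. Imaging Sci.}, 1:143--168, 2008.

\bibitem{Lorenz}
D.~A. Lorenz, F.~Sch\"opfer, S.~Wenger.
The linearized Bregman method via split feasibility problems: analysis and
generalizations.
\emph{SIAM J. Imaging Sci.}, 7:1237--1262, 2014.

\bibitem{Gower24}
R.~Gower, D.~A. Lorenz, M.~Winkler.
A Bregman-Kaczmarz method for nonlinear systems of equations.
\emph{Comput. Optim. Appl.}, 87:1059--1098, 2024.

\bibitem{Xiao}
A.~Xiao, X.~Gao, J.-F. Yin.
A fast block nonlinear Bregman-Kaczmarz method with averaging for nonlinear
sparse signal recovery.
\emph{J. Sci. Comput.}, 104, 2025. Numbering as in arXiv:2502.15529.

\bibitem{BaoCol}
W.~Bao, N.~Jiang, L.~Xing, W.~Li.
On a stochastic column-block Bregman method for nonlinear systems.
arXiv:2605.07136, 2026.

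\bibitem{Bao}
W.~Bao, J.~Li, L.~Xing, W.~Li.
A greedy double-block nonlinear Bregman-Kaczmarz method for nonlinear
equations.
arXiv:2610.15676, 2026.

\bibitem{GR}
R.~M. Gower, P.~Richt\'arik.
Randomized iterative methods for linear systems.
\emph{SIAM J. Matrix Anal. Appl.}, 36:1660--1690, 2015.

\bibitem{Loizou}
N.~Loizou, S.~Vaswani, I.~Laradji, S.~Lacoste-Julien.
Stochastic Polyak step-size for SGD: an adaptive learning rate for fast
convergence.
In \emph{AISTATS}, 2021.

\bibitem{RT}
P.~Richt\'arik, M.~Tak\'a\v{c}.
Parallel coordinate descent methods for big data optimization.
\emph{Math. Program.}, 156:433--484, 2016.

\end{thebibliography}
\end{document}
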